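\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\bu}{\overline u}
\newcommand{\vt}{\vartheta}
\newcommand{\cI}{\mathcal I}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}

\title{\itshape Localisation Can Make Ensemble Kalman Inversion Diverge:\\ The Linear Case with Point Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localisation is the standard way of running ensemble Kalman methods with fewer particles than observations. We prove that in this regime it can make the estimate diverge on a linear problem. We consider $K$ point observations of a field, $J$ particles drawn from a Gaussian prior, a Gaussian taper, and ensemble Kalman inversion without perturbed observations or inflation, in discrete or continuous time. If $J>K$, the method fits the data and is stable uniformly in time. If $2\le J\le K$ then, for every taper length and almost all data, the estimate grows at least like a power of time on any ball whose distance from the observation sites exceeds $\sqrt3$ times their diameter. The ensemble spread meanwhile stays bounded. No stopping rule then regularises the method: every rule which fits the data in the small noise limit has an error tending to infinity. Under explicit overlap conditions, the same threshold holds for the Gaspari--Cohn taper in two and three dimensions, and for the local ensemble transform Kalman filter with a static state.

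\medskip\noindent
\textbf{AMS Subject Classification:} 65N21, 62F15, 65J20, 93E11
\end{abstract}

\section{Introduction}

Ensemble Kalman inversion \cite{ILS} solves an inverse problem by applying the ensemble Kalman update repeatedly to the same data. For linear problems the basic method is well understood. Schillings and Stuart analysed its continuous time limit for exact data in \cite{SS1} and for noisy data in \cite{SS2}. They showed that the ensemble collapses independently of the noise, that the part of the misfit in the span of the mapped ensemble decays, and that the orthogonal part does not move. Bungert and Wacker \cite{BW} proved convergence in parameter space. Discrepancy principles for square root variants are studied in \cite{PS,TR}.

The basic method never leaves the span of the initial ensemble, so $J$ particles cannot in general fit $K\ge J$ observations. The usual remedy is localisation \cite{HM,BR,SS1}, in which the empirical covariance is multiplied by a taper that decays with distance. The paper \cite{SS2} ends by pointing out that localisation and inflation alter the regularising effect of the ensemble, and that the right stopping rule may depend on the variant. This raises the question of how the localised method should be stopped.

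We answer it for point observations, the case for which localisation was designed, when the observations are not perturbed and no inflation is used. For the Gaussian taper of any length, \emph{no stopping rule works when $2\le J\le K$, and none is needed when $J>K$}.

More generally, suppose that the taper is at least $a>0$ between any two observation sites. Let $U$ be a ball such that the taper between $U$ and the sites lies in $(0,b]$. Put $\beta=1$ for ensemble Kalman inversion and $\beta=2$ for square root schemes, which include the local ensemble transform Kalman filter (LETKF) \cite{HKS}. Assume that
\begin{equation}\label{eq:gamma}
\gamma:=\tfrac12\bigl(1-\beta(1-a)-b/a^2\bigr)>0 .
\end{equation}
For the Gaussian taper, and for the Gaspari--Cohn taper in dimensions two and three, we prove the following for almost every initial ensemble.
\begin{itemize}
\item If $2\le J\le K$ then, for all data outside a proper affine subspace, the ensemble mean satisfies $\sup_U|\bu(t)|\ge t^\gamma$ for \emph{all} large $t$ (Theorem \ref{t:div}). Fitting the data to accuracy $\varepsilon$ therefore costs an error of at least a negative power of $\varepsilon$, whichever stopping rule is used (Corollary \ref{c:stop}).
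\item If $J>K$, the data are fitted and the estimate depends stably on them, uniformly in time (Theorem \ref{t:stable}).
\end{itemize}
Two further results concern large observation networks. For the Gaussian taper and $\beta=1$, one cluster of $J$ sites causes divergence at a rate and a distance which do not depend on the rest of the network (Theorem \ref{t:net}). Conversely, the square root flow is stable once $J$ exceeds the number of sites within reach of any one site (Theorem \ref{t:stable}).

The mechanism can be described in terms of the decomposition in \cite{SS2}. At the sites, the spread decays like $t^{-1/2}$. At a distant point it hardly decays, so the gain which carries the misfit to that point is of order nearly $t^{-1/2}$. Without localisation this gain annihilates the orthogonal part of the misfit. Localisation sets that part in motion, as intended, but it also destroys the cancellation. We show that for $J\le K$ the misfit then decays too slowly for its product with the gain to be integrable.

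The closest rigorous work is that of Tong and Morzfeld \cite{TM}. They prove collapse and convergence of localised ensemble Kalman inversion under hypotheses which include observability of all parameters; the divergence found here takes place at unobserved points. Accuracy theorems for localised filters with large enough ensembles and weak interactions are given in \cite{Tong,CSW}. It has long been known that localisation makes the covariance update inconsistent \cite{WH}, and that the ensemble size limits the number of observations that can be fitted locally \cite{Lorenc}. Nerger \cite{Nerger} found numerically that the inconsistency can destabilise serial filters. Catastrophic filter divergence was proved in \cite{KMT} for a specially constructed nonlinear forecast model. We know of no earlier proof that localisation itself causes unbounded growth.

The problem we study is the following. Given distinct sites $x_1,\dots,x_K\in\R^d$, we seek a continuous function $u$ on $\R^d$ from
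\[
y=Au+\eta,\qquad Au=\bigl(u(x_1),\dots,u(x_K)\bigr),
\]
where $\eta$ has covariance $\Gamma=\delta^2I$. The initial particles $u^{(1)}(0),\dots,u^{(J)}(0)$, $J\ge2$, are independent draws from a Gaussian measure $N(m_0,C_0)$ on continuous functions. We assume that its marginals at finitely many distinct points are nondegenerate, as they are for Mat\'ern priors. ``Almost surely'' refers to this draw. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms.

Section \ref{s:alg} introduces the algorithms and brings them into a common form. Section \ref{s:an} analyses the collapse, the mean and the stopping rules. Section \ref{s:ex} contains an example which can be solved in closed form.

\section{Localised Ensemble Kalman Inversion and its Continuous Time Limit}\label{s:alg}

The taper is $\psi(x,x')=\varphi(|x-x'|/\ell)$ with $\ell>0$. Throughout, either $\varphi(z)=e^{-z^2}$ and $d\ge1$, or $d\in\{2,3\}$ and $\varphi$ is the Gaspari--Cohn function \cite{GC},
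\[
\varphi(z)=\begin{cases}
-\frac14z^5+\frac12z^4+\frac58z^3-\frac53z^2+1,&0\le z\le1,\\[2pt]
\frac1{12}z^5-\frac12z^4+\frac58z^3+\frac53z^2-5z+4-\frac2{3z},&1\le z\le2,\\[2pt]
0,&z\ge2.
\end{cases}
\]
Set $\psi_k(x)=\psi(x,x_k)$ and $\Psi_{ik}=\psi(x_i,x_k)$. Then $0\le\psi\le1$, and $\Psi$ is positive definite with unit diagonal. We need one more property of the taper.

\begin{lemma}\label{l:taper}
Let $B$ be an open ball on which all $\psi_k$ are positive. There is a finite set $X\subset B$ such that an identity $\sum_kc_k\psi_k=\sum_{i,k}c_{ik}\psi_i\psi_k$ on $X$, with constant coefficients, implies $c_1=\dots=c_K=0$.
\end{lemma}

\begin{proof}
The functions involved span a finite-dimensional space, so there is a finite $X$ such that the identity on $X$ implies the identity on $B$. We may take $c_{ik}=c_{ki}$.

For the Gaussian taper the identity extends to $\R^d$ by analyticity. Choose a direction $\omega$ for which the numbers $\langle\omega,x_k\rangle$ are distinct. Suppose that some $c_k$ are nonzero, and among these indices take the one with the largest $\langle\omega,x_k\rangle$. Then $c_k\psi_k(r\omega)$ dominates every other term as $r\to\infty$, a contradiction.

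For the Gaspari--Cohn taper put $r_k=|x-x_k|$. On a smaller ball $\psi_k=f_k+g_kr_k$, where $f_k$ is a nonconstant polynomial and $g_k$ is a nonzero rational function. As $d\ge2$, the $r_k^2$ are pairwise non-proportional irreducible real polynomials. Hence $1$, $r_k$ and $r_ir_k$ $(i<k)$ are linearly independent over the rational functions. The coefficient of $r_ir_k$ gives $c_{ik}=0$ for $i\ne k$. The coefficient of $r_k$ then gives $c_k=2c_{kk}f_k$, so $c_k=0$.
\end{proof}

Let $\bu$ and $C(x,x')$ be the empirical mean and covariance of the ensemble, and let $C^\psi=\psi\,C$ be the pointwise product. The localised iteration with step $h>0$ is
\begin{equation}\label{eq:iter}
u^{(j)}_{+}=u^{(j)}+C^\psi A^*\bigl(AC^\psi A^*+h^{-1}\Gamma\bigr)^{-1}\bigl(y-Au^{(j)}\bigr),
\end{equation}
where $C^\psi A^*v=\sum_kC^\psi(\cdot,x_k)v_k$. Its continuous time limit is the case $\beta=1$ of the flow
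\begin{equation}\label{eq:flow}
\frac{\dd u^{(j)}}{\dd t}=-C^\psi A^*\Gamma^{-1}\bigl(A(u^{(j)}-\bu)+\beta(A\bu-y)\bigr),\qquad\beta\in\{1,2\}.
\end{equation}
The case $\beta=2$ is the localised square root flow of Bergemann and Reich \cite{BR}, run at twice the speed. Rescaling $t$ and $h$ by $\delta^{-2}$, \emph{we set $\Gamma=I$ in the algorithms from now on}. The Bayesian stopping time then becomes $t=\delta^{-2}/\beta$. The rescaled step $h$ is kept fixed.

Identify the vectors in $\R^J$ whose entries sum to zero with $\R^n$, $n=J-1$, and put
\[
e_x=J^{-1/2}\bigl(u^{(j)}(x)-\bu(x)\bigr)_{j=1}^J\in\R^n,\qquad \vt=A\bu-y .
\]
A subscript $x_k$ is shortened to $k$. Let $E$ be the $K\times n$ matrix with rows $e_k^\top$, let $D_x=\operatorname{diag}(\psi_k(x))$, and define
\[
P_{ik}=\Psi_{ik}\langle e_i,e_k\rangle,\qquad
M_x=E^\top D_xE=\sum_k\psi_k(x)e_ke_k^\top,\qquad
q_k=\vt_ke_k,\qquad S_xq=\sum_k\psi_k(x)q_k .
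\]
The $n$ components of $x\mapsto e_x(0)$ are independent $N(0,C_0/J)$ fields, and they are independent of $\bu(0)$. In this notation \eqref{eq:flow} and \eqref{eq:iter} read
\begin{align}
\dot e_x&=-M_xe_x,&\dot{\bu}(x)&=-\beta e_x^\top S_xq,\tag{F}\\
e_x^+&=e_x-hE^\top(I+hP)^{-1}D_xEe_x,&\bu^+(x)&=\bu(x)-he_x^\top E^\top D_x(I+hP)^{-1}\vt.\tag{I}
\end{align}
Our third scheme is the LETKF with tapered observation weights and observation variance $1/(2h)$:
\begin{equation}
e_x^+=(I+2hM_x)^{-1/2}e_x,\qquad\bu^+(x)=\bu(x)-2he_x^\top(I+2hM_x)^{-1}S_xq.\tag{L}
\end{equation}
We assign $\beta=1$ to (I) and $\beta=2$ to (L). The $\nu$th iterate is placed at the grid time $t=\nu h$, and we interpolate linearly. For (F), every time counts as a grid time. Unless stated otherwise, each result below applies to all three schemes.

The two kinds of localisation are known to be close when the update is weak \cite{SB}. The next lemma gives the form of this fact that we need.

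\begin{lemma}\label{l:form}
The solution exists for all $t\ge0$ and has the following properties, with constants depending on $E(0)$.
\begin{enumerate}
\item[(i)] $|E(t)|^2\le c/(1+t)$.
\item[(ii)] There is a grid time $t_0>0$ such that, for $t\ge t_0$,
\begin{equation}\label{eq:form}
\dot e_x=-\bigl(M_x+O(t^{-2})\bigr)e_x,\qquad
\dot{\bu}(x)=-\beta e_x^\top\bigl(S_x+O(t^{-1})\bigr)q,\qquad
\dot E=-\bigl(P+O(t^{-2})\bigr)E .
\end{equation}
The remainders are linear maps determined by $x$, $t$ and $E(0)$, and the bounds are uniform in $x$.
\item[(iii)] We have $e_x(t)=T_x(t)e_x(0)$ and $\vt(t)=\Theta(t)\vt(0)$, where the matrices are determined by $E(0)$ and $\sup_{x,t}\|T_x(t)\|<\infty$. For each fixed $x$, almost surely, at all grid times and all $t\ge t_0$, the matrices $T_x(t)$ and $\Theta(t)$ are invertible and $E(t)$ has full rank.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Q=\tr(E^\top PE)=\sum_ke_k^\top M_ke_k=\sum_{i,k}\Psi_{ik}\langle e_i,e_k\rangle^2$. The diagonal terms give $Q\ge|E|^4/K$. For (F) we have $\frac{\dd}{\dd t}|E|^2=-2Q$, and the other equations are linear once $E$ is known. For (I) we have $E^+=(I+hP)^{-1}E$. The matrices $P$ and $M_k$ are positive semidefinite with norm at most $|E|^2$, so both (I) and (L) satisfy
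\[
|E^+|^2\le|E|^2-\frac{h}{1+h|E(0)|^2}\,Q .
\]
This proves global existence and (i).

For (F), \eqref{eq:form} holds with no remainders. For the discrete schemes, expansion in powers of $E$ gives
\begin{gather*}
e_x^+=\bigl(I-hM_x+O(|E|^4)\bigr)e_x,\qquad E^+=\bigl(I-hP+O(|E|^4)\bigr)E,\\
\bu^+(x)=\bu(x)-\beta he_x^\top\bigl(S_x+O(|E|^2)\bigr)q .
\end{gather*}
For the mean in (I) we used $(I+hP)^{-1}\vt=\vt-h(I+hP)^{-1}P\vt$ and $(P\vt)_i=e_i^\top S_iq$. For $E^+$ in (L) we used that every term of the expansion of $e_k^+-e_k$ begins with the factor $E^\top$. Within one step, $e_x$, $E$ and $q$ differ from their grid values by linear maps $I+O(t^{-1})$. This gives (ii).

The representations in (iii) follow by linearity. The bound on $T_x$ follows from \eqref{eq:form}, since $M_x\ge0$ and $t^{-2}$ is integrable. Linear differential equations preserve invertibility and rank, so only the grid times of (I) and (L) remain. At such a time $T_x$, $\Theta$ and $E$ are real-analytic functions of $E(0)$. Near $E(0)=0$ they equal $I+O(|E(0)|^2)$, $I+O(|E(0)|^2)$ and $E(0)+O(|E(0)|^3)$. The relevant determinants are therefore not identically zero, and they vanish only on null sets.
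\end{proof}

By (iii), the spread $|e_x(t)|$ is bounded at every point. For (F) and (L) it is even non-increasing. Also, almost surely $e_k(t)\ne0$ for all $k$ and all $t\ge t_0$.

\section{Convergence and Divergence Analysis}\label{s:an}

In subsection \ref{ss:coll} we show that the rescaled ensemble converges, and that its limit has a slow mode when $J\le K$. In subsection \ref{ss:mean} we follow this mode to the unobserved points. Subsection \ref{ss:stop} draws the consequences for stopping. We use the logarithmic time $s$ and the rescaled variables
\[
e^{2s}=2t,\qquad \tilde E=e^sE,\qquad\tilde e_k=e^se_k,\qquad\tilde q=e^{2s}q .
\]
A prime denotes $\dd/\dd s=e^{2s}\,\dd/\dd t$.

\subsection{Collapse of the Localised Ensemble}\label{ss:coll}

The rescaled ensemble asymptotically follows the gradient flow of
\[
F(E)=\frac14\sum_{i,k}\Psi_{ik}\bigl(\langle e_i,e_k\rangle-I_{ik}\bigr)^2,\qquad\nabla F(E)=P(E)E-E .
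\]
It thus seeks a weighted approximation of the $K\times K$ identity by a matrix of rank at most $J-1$. This is the origin of the threshold.

\begin{theorem}\label{t:coll}
Almost surely $\tilde E(s)$ converges to a critical point $E_*$ of $F$. Write $e_k^*$, $P_*$ and $M_x^*$ for the quantities formed from $E_*$. Then $P_*E_*=E_*$ and, for every $k$,
\begin{equation}\label{eq:crit}
M_k^*e_k^*=e_k^*,\qquad |e_k^*|^2=\sum_i\Psi_{ik}\langle e_i^*,e_k^*\rangle^2,\qquad |e_k^*|\le1,\qquad\|M_k^*\|\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
We use \L ojasiewicz's argument \cite{Loj}, adapted to decaying perturbations as in \cite{HT}. By Lemma \ref{l:form}, $\tilde E$ is bounded and $\tilde E'=-\nabla F(\tilde E)+O(e^{-2s})$. Hence $V=F(\tilde E)+e^{-2s}$ satisfies
\[
V'\le-\tfrac12\bigl(|\nabla F(\tilde E)|^2+e^{-2s}\bigr)
\]
for large $s$. So $V$ decreases to a limit $V_\infty$, and $F=V_\infty$ on the compact set of limit points of $\tilde E$.

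Since $F$ is a polynomial, the \L ojasiewicz inequality $|F-V_\infty|^\alpha\le c|\nabla F|$ holds near this set for some $\alpha\in[\frac12,1)$. For large $s$ we obtain $(V-V_\infty)^\alpha\le c|\nabla F|+e^{-s}$, and therefore
\[
-\bigl((V-V_\infty)^{1-\alpha}\bigr)'\ge c'\bigl(|\nabla F(\tilde E)|+e^{-s}\bigr),\qquad c'>0 .
\]
Thus $\nabla F(\tilde E)$ and $\tilde E'$ are integrable, and $\tilde E$ converges to a critical point.

The first relation in \eqref{eq:crit} is the $k$th row of $P_*E_*=E_*$. Its inner product with $e_k^*$ is the second, which implies the third. Finally,
\begin{equation}\label{eq:ek}
\tilde e_k'=\bigl(I-M_k^*+o(1)\bigr)\tilde e_k .
\end{equation}
If $\|M_k^*\|<1$, the nonzero vector $\tilde e_k$ would grow exponentially, which is impossible.
\end{proof}

Some $e_k^*$ may vanish. Let $\cI=\{k:e_k^*\ne0\}$, which is nonempty because $\|M_k^*\|\ge1$. The matrix $P_*$ vanishes outside its $\cI\times\cI$ block $P_\cI$. By the Schur product theorem,
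\[
\mu:=\lambda_{\min}(P_\cI)\ge\lambda_{\min}(\Psi)\min_{k\in\cI}|e_k^*|^2>0 .
\]
The bounds in the next lemma involve neither $J$ nor $K$.

\begin{lemma}\label{l:slow}
Let $a=\min_{i,k}\Psi_{ik}>0$ and $2\le J\le K$. Then
\[
\mu<1-a,\qquad\|M_x^*\|\le a^{-2}\max_k\psi_k(x)\quad\text{for all }x .
\]
\end{lemma}

\begin{proof}
Let $N=|\cI|$ and $r=\operatorname{rank}E_*\ge1$. We first show that $N>r$. If $N=r$, then $P_*E_*=E_*$ forces $P_\cI=I$. All entries of $\Psi$ are positive, so the $e_i^*$, $i\in\cI$, are orthonormal. As $N\le J-1<K$, there is an index $k\notin\cI$. For this index $\|M_k^*\|=\max_{i\in\cI}\Psi_{ik}<1$, contradicting \eqref{eq:crit}.

Put $\tau=\tr P_\cI=\sum_k|e_k^*|^2$. Summing the second relation in \eqref{eq:crit} and using the Cauchy--Schwarz inequality gives
\[
\tau\ge a\,|E_*E_*^\top|^2+(1-a)\sum_{k\in\cI}|e_k^*|^4\ge\tau^2\Bigl(\frac ar+\frac{1-a}N\Bigr).
\]
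Hence $\tau\le Nr/(aN+(1-a)r)$. The matrix $P_\cI$ has the eigenvalue $1$ with multiplicity at least $r$. Averaging the other $N-r$ eigenvalues, we find
\[
\mu\le\frac{\tau-r}{N-r}\le\frac{(1-a)\,r}{aN+(1-a)r}<1-a .
\]

For the second bound let $G_k=e_k^*e_k^{*\top}$ and $G=\sum_kG_k$. Then $G=E_*^\top P_*E_*=\sum_{i,k}\Psi_{ik}G_iG_k$. The matrix $(\Psi_{ik}-\Psi_{i1}\Psi_{1k})_{i,k}$ is positive semidefinite, being a Schur complement bordered by zeros. For every $v\in\R^n$ it follows that
\[
\langle v,Gv\rangle=\sum_{i,k}\Psi_{ik}\langle G_iv,G_kv\rangle\ge\Bigl|\sum_k\Psi_{1k}G_kv\Bigr|^2=|M_1^*v|^2 .
\]
Since $M_1^*\ge aG$, we get $\|G\|\ge a^2\|G\|^2$, that is, $\|G\|\le a^{-2}$. It remains to note that $M_x^*\le\max_k\psi_k(x)\,G$.
\end{proof}

\subsection{Analysis of the Ensemble Mean With Noisy Data}\label{ss:mean}

We need Perron's theorem on asymptotically constant linear systems; see \cite[Chapter IV]{Coppel}. Uniformity in the solution matters for stopping rules, so we include a proof.

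\begin{lemma}\label{l:perron}
Consider $z'=(B+R(s))z$ on a half-line, where $R$ is bounded and measurable and $R(s)\to0$. Suppose that $B$ has real eigenvalues, with generalised eigenspaces $H_\lambda$. Then every nonzero solution has an \emph{exponent} $\lim s^{-1}\log|z(s)|$, which is an eigenvalue of $B$. The solutions with exponent at most $\lambda$, together with zero, form a space of dimension $\sum_{\lambda'\le\lambda}\dim H_{\lambda'}$. Uniformly on any compact set of solutions with exponent $\lambda$,
\[
\operatorname{dist}(z(s),H_\lambda)=o(|z(s)|),\qquad|z(s)|=e^{\lambda s+o(s)} .
\]
\end{lemma}

\begin{proof}
Split the spectrum at a gap and write $z=z_++z_-$ accordingly. Choose an inner product such that $\langle Bz_+,z_+\rangle\ge\alpha_+|z_+|^2$ and $\langle Bz_-,z_-\rangle\le\alpha_-|z_-|^2$, with $\alpha_+>\alpha_-$. The ratio $\rho=|z_-|/|z_+|$ obeys
\[
(\log\rho)'\le-(\alpha_+-\alpha_-)+c\|R\|\,(2+\rho+\rho^{-1}).
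\]
For each $\varepsilon\in(0,1)$ there is thus a time $s_\varepsilon$ after which $\log\rho$ decreases at a fixed rate while $\varepsilon\le\rho\le1/\varepsilon$.

There are consequently two kinds of nonzero solution. If $\rho(s)<1/\varepsilon$ for some $\varepsilon$ and some $s\ge s_\varepsilon$, then $\rho\to0$, uniformly over nearby solutions. Otherwise $\rho\ge1/\varepsilon$ on $[s_\varepsilon,\infty)$ for every $\varepsilon$. Solutions of the first kind grow at least like $e^{\alpha_+s-o(s)}$, and those of the second kind at most like $e^{\alpha_-s+o(s)}$. So the second kind, together with zero, is a subspace. It meets $\{z_-(s_\varepsilon)=0\}$ trivially, and it contains every limit point of the subspaces $\{z_+(T)=0\}$ as $T\to\infty$. Its dimension is therefore that of the lower spectral subspace.

Applying this at every gap shows that the direction of each nonzero solution approaches one $H_\lambda$, with the stated uniformity. The growth rate follows by using inner products in which $B-\lambda$ has arbitrarily small norm on $H_\lambda$.
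\end{proof}

Fix $E(0)$. By \eqref{eq:form} and Theorem \ref{t:coll},
\begin{gather}
\vt'=-\bigl(\beta P_*+o(1)\bigr)\vt,\label{eq:theta}\\
\tilde q'=\bigl(L+o(1)\bigr)\tilde q,\qquad (Lq)_i=(2-M_i^*)q_i-\beta e_i^*e_i^{*\top}S_iq .\label{eq:q}
\end{gather}
The space $\mathcal V=\{(\phi_ie_i^*)_i:\phi\in\R^K\}$ is invariant under $L$, which acts on it as $I-\beta P_\cI$. On the quotient by $\mathcal V$, the map $L$ agrees with the one induced by the symmetric map $\bigoplus_i(2-M_i^*)$. Both are diagonalisable over $\R$. Hence \emph{$L$ has real eigenvalues and Jordan blocks of size at most two}.

Let $\lambda$ be the largest exponent of $\tilde q$ as $\vt(0)$ ranges over $\R^K\setminus\{0\}$. Let $\mathcal V_0\subsetneq\R^K$ be the subspace consisting of zero and those $\vt(0)$ which give a smaller exponent. Define
\[
\cY=A\bu(0)-\mathcal V_0 .
\]
This is a proper affine subspace of the data space. The vector $A\bu(0)$ has a density and is independent of $E(0)$, so \emph{each fixed $y$ lies outside $\cY$ almost surely}.

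By Lemma \ref{l:perron}, some solution of \eqref{eq:theta} has exponent $-\beta\mu$, and it arises from some $\vt(0)$ because $\Theta(t_0)$ is invertible. Its direction approaches an eigenspace of $P_*$ which is supported on $\cI$, since $\mu>0$. As $\tilde q_k=e^s\vt_k\tilde e_k$, we conclude that
\begin{equation}\label{eq:lam}
\lambda\ge1-\beta\mu .
\end{equation}

The next proposition shows that growth of $\tilde q$ is visible in the mean at every late time. Cancellation at special times has to be excluded, since a stopping rule could select those times.

\begin{proposition}\label{p:crit}
Let $U$ be an open ball which contains no site and on which all $\psi_k$ are positive. Put $\sigma=\sup_{x\in U}\|M_x^*\|$, and let $\gamma>0$. Almost surely on the event $\{\lambda-\sigma>2\gamma\}$,
\begin{equation}\label{eq:div}
t^{-\gamma}\sup_{x\in U}|\bu(x,t)|\to\infty\quad\text{as }t\to\infty,\text{ uniformly for $y$ in compact subsets of }\R^K\setminus\cY .
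\end{equation}
\end{proposition}

\begin{proof}
Choose disjoint balls in $U$, and in them finite sets $X_1,X_2,\dots$ as in Lemma \ref{l:taper}. We condition on $E(0)$, which determines $\lambda$, $\sigma$ and $\mathcal V_0$, and we assume that $\lambda-\sigma>2\gamma$. By Lemma \ref{l:form}, we may assume that $T_x(t_0)$ is invertible at all points of these sets. By countable exhaustion, it suffices to let $\vt(0)$ range over a fixed compact set $\mathcal K\subset\R^K\setminus\mathcal V_0$.

\emph{Step 1: a closed linear system.} The increment $\bu(x,t_0)-\bu(x,0)$ is bilinear in $e_x(0)$ and $\vt(0)$. It can therefore be written as $\langle e_x(t_0),w_x(t_0)\rangle$, where $w_x(t_0)$ is linear in $\vt(0)$ and does not involve $e_x(0)$. Continue $w_x$ by
\[
\dot w_x=\bigl(M_x+O(t^{-2})\bigr)^\top w_x-\beta\bigl(S_x+O(t^{-1})\bigr)q,
\]
with the remainders from \eqref{eq:form}. Differentiation shows that, for all $t\ge t_0$,
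\begin{equation}\label{eq:rep}
\bu(x,t)-\bu(x,0)=\langle e_x(t),w_x(t)\rangle=\langle e_x(0),v_x(t)\rangle,\qquad v_x=T_x^\top w_x .
\end{equation}
Fix $l$. The vector $Z=(\tilde q,(w_x)_{x\in X_l})$ solves $Z'=(\cL+o(1))Z$, where
\[
\cL(q,w)=\bigl(Lq,\ (M_x^*w_x-\beta S_xq)_{x\in X_l}\bigr).
\]
This map is block triangular and has real eigenvalues. Denote its generalised eigenspaces by $H_{\lambda'}$. If $\lambda'>\sigma$, then $\lambda'$ is not an eigenvalue of any $M_x^*$, so the projection $(q,w)\mapsto q$ is injective on $H_{\lambda'}$.

For $\vt(0)\in\mathcal K$ the exponent of $Z$ is at least $\lambda>\sigma$. By Lemma \ref{l:perron} and this injectivity, $Z$ and $\tilde q$ have the same exponent, namely $\lambda$.

\emph{Step 2: the projection $(q,w)\mapsto w$ is also injective on $H_\lambda$.} Suppose that $(q,0)\in H_\lambda$, and put $\cN=L-\lambda$. The Jordan structure of $L$ gives $\cN^2q=0$. Thus $(\cL-\lambda)^2(q,0)$ is an element of $H_\lambda$ with vanishing first component, and so it is zero. Its remaining components give
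\[
S_x(\lambda q-\cN q)=M_x^*S_xq,\qquad x\in X_l .
\]
The left side is linear in the numbers $\psi_k(x)$, and the right side is quadratic in them. Lemma \ref{l:taper}, applied to each coordinate, yields $\lambda q=\cN q$. Hence $\lambda^2q=\cN^2q=0$, and $q=0$.

Lemma \ref{l:perron} now gives $\max_{x\in X_l}|w_x|=e^{\lambda s+o(s)}$, uniformly on $\mathcal K$. By \eqref{eq:form} we have $\|T_x^{-1}\|\le e^{\sigma s+o(s)}$. Therefore, for each $l$,
\begin{equation}\label{eq:v}
\max_{x\in X_l}|v_x|\ge e^{(\lambda-\sigma)s-o(s)}\qquad\text{uniformly on }\mathcal K .
\end{equation}

\emph{Step 3: the inner products in \eqref{eq:rep} cannot all be small.} Choose $\varepsilon>0$ with $\lambda-\sigma-2\varepsilon>2\gamma$, and an integer $p$ with $p\varepsilon>(\lambda+1)(K+1)$. Let $X=X_1\cup\dots\cup X_p$. Given $E(0)$, the vector $(e_x(0))_{x\in X}$ is a nondegenerate Gaussian, while the $v_x$ are deterministic functions of $(s,\vt(0))$.

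For an integer $m$, these functions have Lipschitz constant $O(e^{(\lambda+1)m})$ on $[m,m+1]\times\mathcal K$. Indeed, $T_x$ and $T_x'$ are bounded, and $Z$ is linear in $\vt(0)$ with exponent at most $\lambda$ by Step 1. Take a net of this set with mesh $e^{-(\lambda+1)m}$ and $O(e^{(\lambda+1)(K+1)m})$ points.

Let $m$ be large and fix a net point. By \eqref{eq:v} there are points $\xi_l\in X_l$, $l\le p$, with $|v_{\xi_l}|\ge e^{(\lambda-\sigma-\varepsilon)m}$. The $p$ variables $\langle e_{\xi_l}(0),v_{\xi_l}/|v_{\xi_l}|\rangle$ are the coordinates of our Gaussian vector along orthonormal directions. Their joint density is thus bounded by a constant independent of $m$ and of the net point. Consequently
\[
\mathbb P\Bigl(\max_{x\in X}|\langle e_x(0),v_x\rangle|\le e^{(\lambda-\sigma-2\varepsilon)m}\,\Big|\,E(0)\Bigr)\le c\,e^{-p\varepsilon m}.
\]
These probabilities are summable over the net points and over $m$. By the Borel--Cantelli lemma, the maximum almost surely exceeds $e^{(\lambda-\sigma-2\varepsilon)m}$ at all net points for all large $m$. Passing from the net to the whole set changes it by $O(1)$. Since $e^{2s}=2t$, \eqref{eq:div} follows from \eqref{eq:rep}.
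\end{proof}

\begin{theorem}\label{t:div}
Let $2\le J\le K$ and $a=\min_{i,k}\Psi_{ik}>0$. Let $U$ be an open ball on which $0<\psi_k\le b$ for all $k$, and assume that the number $\gamma$ in \eqref{eq:gamma} is positive. Then almost surely, for each of the schemes (F), (I) and (L),
\[
t^{-\gamma}\sup_{x\in U}|\bu(x,t)|\to\infty,\qquad t^{\beta(1-a)/2}\,|A\bu(t)-y|\to\infty\qquad\text{as }t\to\infty,
\]
uniformly for $y$ in compact subsets of $\R^K\setminus\cY$.
\end{theorem}

\begin{proof}
Since $b<1$, the ball contains no site. By \eqref{eq:lam} and Lemma \ref{l:slow}, we have $\lambda>1-\beta(1-a)$ and $\sigma\le b/a^2$. Hence $\lambda-\sigma>2\gamma$, and Proposition \ref{p:crit} gives the first limit. The second follows from $|\vt|\ge ce^{-s}|\tilde q|=e^{(\lambda-1)s+o(s)}$.
\end{proof}

The spread is bounded, so every particle diverges with the mean. The exponent $\gamma$ tends to $\frac12$ as $a\to1$ and $b\to0$. No larger exponent is possible, since \eqref{eq:form} and \eqref{eq:theta} give $|\dot{\bu}(x)|\le t^{-1/2+o(1)}$.

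To interpret the hypothesis, let $\Delta$ be the diameter of the set of sites and let $\Delta_U$ be its distance from $U$. For the Gaussian taper, $a=e^{-\Delta^2/\ell^2}$ and we may take $b=e^{-\Delta_U^2/\ell^2}$. If $\beta=1$, the condition $\gamma>0$ becomes
\[
\Delta_U>\sqrt3\,\Delta ,
\]
whatever the values of $\ell$, $J$ and $K$. If $\beta=2$, the condition holds for all sufficiently distant balls once $\Delta<\ell\sqrt{\log2}$. For the Gaspari--Cohn taper with $\Delta\le\ell/2$, take a ball whose points lie at distances between $1.4\ell$ and $1.5\ell$ from the set of sites. Then $\gamma>0.3$ for $\beta=1$ and $\gamma>0.14$ for $\beta=2$.

For a network much larger than $\ell$, the number $a$ is very small. The next theorem removes this dependence, although its constants are poor. It applies in particular to gaps inside a network.

\begin{theorem}\label{t:net}
Consider the Gaussian taper and a scheme with $\beta=1$. There are $\gamma_0>0$ and $R>0$, depending only on $J\ge2$ and $d$, with the following property. Suppose that some $J$ of the sites have mutual distances at most $\ell$, and let $U$ be an open ball at distance at least $R\ell$ from all sites. Then \eqref{eq:div} holds almost surely with $\gamma=\gamma_0$.
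\end{theorem}

\begin{proof}
Take $\ell=1$. For a set of sites of diameter at most $1$, let $\tau$ be the sum of $|e_k^*|^2$ over the set. Then \eqref{eq:crit} gives $\tau\ge e^{-1}\tau^2/n$, so $\tau\le en$. Cover $\R^d$ by cubes of diameter $1$. For each $\varepsilon>0$ we obtain a radius $R(\varepsilon)\ge2$, depending only on $\varepsilon$, $J$ and $d$, such that
\begin{equation}\label{eq:tail}
\sum_{|x_k-x|\ge R(\varepsilon)}\psi_k(x)|e_k^*|^2\le\varepsilon\qquad\text{for all }x .
\end{equation}
Put $R_0=R(1/4)$ and $\varepsilon_0=e^{-4R_0^2}/(16J^2)$. We claim that $\lambda\ge\varepsilon_0$. Proposition \ref{p:crit} then proves the theorem with $R=R(\varepsilon_0/2)$ and $\gamma_0=\varepsilon_0/5$.

If $\mu\le1-\varepsilon_0$, the claim follows from \eqref{eq:lam}. Otherwise $|e_k^*|^2>1-\varepsilon_0$ for $k\in\cI$, and \eqref{eq:crit} gives $\Psi_{ik}\langle e_i^*,e_k^*\rangle^2\le\varepsilon_0$ for $i\ne k$. For distinct sites in a common ball of radius $R_0$, this implies $|\langle e_i^*,e_k^*\rangle|\le1/(4J)$.

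Such a ball contains at most $J-1$ sites from $\cI$, since $J$ vectors in $\R^{J-1}$ cannot have a strictly diagonally dominant Gram matrix. The Gram matrix of those which it does contain has norm at most $5/4$. With \eqref{eq:tail}, this gives $\|M_x^*\|\le3/2$ for all $x$. Moreover, one of the $J$ clustered sites, say $x_k$, has $e_k^*=0$. By \eqref{eq:ek}, $|\tilde e_k|\ge e^{-s/2-o(s)}$.

By Lemma \ref{l:perron}, equation \eqref{eq:theta} has a space of solutions of dimension $\dim\ker P_*$ whose nonzero elements all have exponent $0$. Their values at time $s$ form a subspace which converges to $\ker P_*$, and this kernel contains the $k$th coordinate vector. Hence $\sup_{|\vt(0)|=1}|\vt_k(s)|\ge e^{-o(s)}$. Since $\tilde q_k=e^s\vt_k\tilde e_k$, we obtain $\lambda\ge\frac12\ge\varepsilon_0$.
\end{proof}

We now show that the restriction on $J$ in Theorem \ref{t:div} is exact. Let $K_{\rm loc}=\max_k\#\{i:\Psi_{ik}>0\}$.

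\begin{theorem}\label{t:stable}
Assume that either (i) $J>K$, or (ii) $J>K_{\rm loc}$ and the scheme is (F) with $\beta=2$. Then almost surely there is a constant $c$ such that, for all $y$, $x$ and $t$,
\[
|\bu(x,t)-\bu(x,0)|\le c\,|e_x(0)|\,|A\bu(0)-y| .
\]
A perturbation $\eta$ of the data changes $\bu(x,t)$ by at most $c|e_x(0)||\eta|$. Furthermore $|A\bu(t)-y|\le t^{-\beta/2+o(1)}$, and $\bu(x,t)$ converges as $t\to\infty$ at every $x$ at which all $\psi_k$ are positive. If $\beta=2$, it converges at every $x$.
\end{theorem}

\begin{proof}
We first show that $P_*=I$. In case (i), $\tilde E$ has rank $K$. By \eqref{eq:form}, its columns span the solutions of a system $z'=(I-P_*+o(1))z$. They are bounded, so $P_*\ge I$ by Lemma \ref{l:perron}. The diagonal entries of $P_*$ are at most $1$, and hence $P_*=I$.

In case (ii), $\tilde E$ follows the gradient flow of $F$ exactly, and its value at $s=0$ has a density. By the centre-stable manifold theorem, the set of points which converge to a critical point with a negative Hessian eigenvalue is Lebesgue null; see \cite{Lee}. Suppose that $|e_k^*|<1$. At most $n-1$ indices $i\ne k$ have $\Psi_{ik}>0$, so some unit vector $v$ is orthogonal to the corresponding $e_i^*$. The equation
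\[
(1-|e_k^*|^2)e_k^*=\sum_{i\ne k}\Psi_{ik}\langle e_i^*,e_k^*\rangle e_i^*
\]
shows that $v$ is also orthogonal to $e_k^*$. Replacing $e_k^*$ by $e_k^*+\varepsilon v$ changes $F$ by $-\frac12(1-|e_k^*|^2)\varepsilon^2+O(\varepsilon^4)$, so the Hessian has a negative eigenvalue. Thus almost surely all $|e_k^*|=1$, and \eqref{eq:crit} gives $P_*=I$.

Now \eqref{eq:theta} gives $\|\Theta(t)\|\le t^{-\beta/2+o(1)}$. If $\beta=2$, then $\int_0^\infty|q|\,\dd t\le c|\vt(0)|$, and the bound and the convergence follow from Lemma \ref{l:form}.

If $\beta=1$, we are in case (i). Let $W$ be the row space of $E(0)$, which is also that of $E(t)$ and of $E_*$. Choose $z\in W$ with $E(0)z=\vt(0)$. Both (F) and (I) preserve the relation $\vt=Ez$, and therefore
\begin{equation}\label{eq:cons}
\bu(x,t)-\bu(x,0)=\langle e_x(t)-e_x(0),z\rangle .
\end{equation}
This gives the bound. The map $T_x(t)$ fixes $W^\perp$ pointwise and preserves $W$. If all $\psi_k(x)>0$, then $M_x^*$ is positive definite on $W$. So the component of $e_x(t)$ in $W$ tends to zero, and \eqref{eq:cons} converges.

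The statement about $\eta$ follows because $\bu(x,t)-\bu(x,0)$ is linear in $\vt(0)$.
\end{proof}

For $\beta=1$, identity \eqref{eq:cons} holds for any $J$ provided that $\vt(0)$ lies in the range of $E(0)$. This is the case for exact data from a truth in the affine hull of the initial ensemble, and the trajectory is then bounded. In the situation of Theorem \ref{t:div}, independent noise with a density moves such data off $\cY$ almost surely. Arbitrarily small noise is therefore enough to cause divergence.

\subsection{Stopping Criteria for Localised Ensemble Kalman Inversion}\label{ss:stop}

A regularisation method must return estimates which converge to some solution of $Au=Au^\dagger$ as the noise vanishes. In particular, the estimates must converge at the sites and stay bounded on $U$. These two requirements are incompatible.

\begin{corollary}\label{c:stop}
Under the assumptions of Theorem \ref{t:div}, fix a continuous truth $u^\dagger$ and put $\kappa=2\gamma/(\beta(1-a))$. Almost surely, the following holds for all data $y^\delta\to Au^\dagger$ and all grid times $t_\delta$, however they are chosen. Write $\bu^\delta$ for the mean computed from $y^\delta$ at time $t_\delta$.
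\begin{enumerate}
\item[(i)] If $t_\delta\to\infty$, then $\sup_U|\bu^\delta-u^\dagger|\ge t_\delta^{\gamma}$ for small $\delta$.
\item[(ii)] If $|A\bu^\delta-y^\delta|\to0$, then $\sup_U|\bu^\delta-u^\dagger|\ge|A\bu^\delta-y^\delta|^{-\kappa}$ for small $\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Almost surely $Au^\dagger\notin\cY$, so for small $\delta$ the data lie in a compact subset of $\R^K\setminus\cY$. Theorem \ref{t:div} gives (i). On this compact set $\vt(0)$ stays away from zero. As $\Theta(t)$ is invertible, the hypothesis of (ii) forces $t_\delta\to\infty$. Theorem \ref{t:div} then gives $|A\bu^\delta-y^\delta|\ge t_\delta^{-\beta(1-a)/2}$, and (ii) follows from (i).
\end{proof}

This covers the Bayesian rule and the discrepancy principle, which were compared in \cite{SS2}. The Bayesian rule has an error of order at least $\delta^{-2\gamma}$. The discrepancy principle, which stops when the misfit is of order $\delta$, either fails to terminate or has an error of order at least $\delta^{-\kappa}$.

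The divergence is not caused by reusing the same data. It persists when the LETKF estimates a static field from fresh observations with the correct noise variance.

\begin{corollary}\label{c:filter}
Under the assumptions of Theorem \ref{t:div} with $\beta=2$, fix a continuous $u^\dagger$. Run (L) with data $Au^\dagger+\eta_\nu$ at step $\nu$, where the $\eta_\nu\sim N(0,(2h)^{-1}I)$ are independent of each other and of the initial ensemble. Then the mean $\bu_\nu$ after $\nu$ steps satisfies
\[
\mathbb P\Bigl(\sup_U|\bu_\nu-u^\dagger|\ge\nu^\gamma\Bigr)\to1\qquad\text{as }\nu\to\infty .
\]
\end{corollary}

\begin{proof}
Condition on the initial ensemble. The gains do not depend on the data. So $\bu_\nu(x)-u^\dagger(x)$ is Gaussian, and its expectation is the error of the run with constant data $Au^\dagger$. By Theorem \ref{t:div}, there are points $\xi_\nu\in U$ at which this expectation $m_\nu$ satisfies $|m_\nu|/\nu^\gamma\to\infty$.

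A Gaussian variable with mean $m$ and any variance lies in $[-r,r]$ with probability at most $r/(|m|-r)$ when $r<|m|$. This follows by maximising its density on the interval over the variance. Take $r=\nu^\gamma$ and remove the conditioning by dominated convergence.
\end{proof}

Additive inflation has the opposite effect. Following \cite{SS1}, replace $C^\psi$ in \eqref{eq:flow} by $C^\psi+\alpha C_0$ with $\alpha>0$. In the equations for $E$ and $\vt$, the matrix $P$ is then replaced by $P+\alpha AC_0A^*$, which is uniformly positive definite. So $E$ and $\vt$ decay exponentially. It follows that $e_x$ is bounded and that $\bu(x,t)$ converges, for every $J$, with Lipschitz dependence on $y$ uniformly in time.

\section{An Explicit Example}\label{s:ex}

Consider (F) with $J=K=2$, so that each $e_x$ is a scalar. Let $e_1(0)=e_2(0)=1$ and $\vt(0)=(\rho,-\rho)$. This misfit is orthogonal to the mapped ensemble, so without localisation the mean would not move at all.

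Put $a=\Psi_{12}$, $b_k=\psi_k(x)$ and $\tau=1+2(1+a)t$. Direct integration gives
\[
e_1=e_2=\tau^{-1/2},\qquad e_x=e_x(0)\,\tau^{-\frac{b_1+b_2}{2(1+a)}},\qquad\vt=\vt(0)\,\tau^{-\frac{\beta(1-a)}{2(1+a)}},
\]
and hence
\[
\bu(x,t)-\bu(x,0)=\beta\rho\,e_x(0)\,(b_2-b_1)\,\frac{\tau^{g}-1}{2(1+a)g},\qquad
g=\frac12-\frac{b_1+b_2+\beta(1-a)}{2(1+a)},
\]
provided that $g\neq0$. The ensemble collapses and the misfit tends to zero. For $\beta=1$, the mean nevertheless diverges at every $x$ with $b_1+b_2<2a$ and $\rho\,e_x(0)(b_2-b_1)\ne0$.

For instance, take the Gaussian taper with $\ell=1$, the sites $0$ and $0.2$, the point $x=1.2$, and $\beta=\rho=e_x(0)=1$. Then $g\approx0.34$. At the Bayesian time for $\delta=10^{-2}$, the mean at $x$ has moved by about $3.4$ and the spread there is about $0.2$. For $\delta=10^{-4}$ the mean has moved by about $76$, while the spread is about $0.05$.

\section{Conclusions}

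We have analysed localised ensemble Kalman inversion for point observations, without perturbed observations or inflation. Under the overlap condition \eqref{eq:gamma}, the method is stable exactly when there are more particles than observations. Below this threshold, an ensemble of rank at most $J-1$ leaves a slow mode in the misfit, and the taper carries that mode to unobserved points. The estimate there diverges while the spread stays bounded, and no stopping rule restores convergence in the small noise limit. The same threshold applies to the square root flow and to the LETKF with a static state. A remedy must change the algorithm; a larger ensemble is one, and for the flow additive inflation is another.

Our proofs use the point structure of the observations, through the gradient flow of subsection \ref{ss:coll}. They do not cover nonlocal or nonlinear forward maps, correlated noise, perturbed observations, or filters with model noise. The exact threshold for compactly supported tapers on large networks also remains open.

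\end{document}
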